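# Optimal Deterministic and Near-Optimal Randomized Online Minimization of Age of Information and Transmission Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source sends updates over an adversarial ON/OFF channel, paying $c$ per transmission and the Age-of-Information in every slot. Liu, Zhang, Li, Sun, Hou, and Ji gave a deterministic 3-competitive algorithm for this problem. We determine the optimal deterministic competitive ratio for every $c>1$. A threshold rule attains it, and its supremum over $c$ is $\rho^2\approx1.7549$, where $\rho^3=\rho+1$. We then give a randomized algorithm that is $1.45$-competitive for every cost and horizon. This beats the ratio $e/(e-1)$, which had been stated to be asymptotically optimal. No randomized algorithm achieves $1.429$ for large $c$. Finally, we design a learning-augmented algorithm that attains every consistency–robustness pair attainable deterministically. For $\lambda\le1/4$ it is $(1+\lambda)$-consistent and $1/\lambda$-robust, and this robustness is tight as $c$ grows.

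## 1 Introduction

A battery-powered sensor that reports to a remote controller must decide when an update is worth its energy. An unreliable link complicates the decision: an opportunity that the sensor skips may be followed by a long outage, during which the controller's information keeps aging.

Tseng and Hsu [2] and Liu et al. [1] model this situation as an online problem. An adversary chooses the channel states and the horizon, and the objective is the sum of transmission costs and the *Age-of-Information* (AoI) [4]. Liu et al. prove a deterministic competitive ratio (CR) of 3 and extend their algorithm to use machine learning (ML) predictions. The best randomized guarantee we know of is $e/(e-1)\approx1.582$, in the limit of large transmission cost [2], [3].

This paper makes three contributions.

*First*, we find the optimal deterministic CR for each transmission cost. It never exceeds $\rho^2\approx1.7549$ and tends to that value as the cost grows (Theorem 1).

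*Second*, we give a randomized algorithm with CR $1.45$, with no asymptotic assumption or additive term. We complement it with a lower bound of $1.429$ (Theorem 2).

*Third*, we give a learning-augmented algorithm whose consistency–robustness tradeoff is optimal among deterministic algorithms for every transmission cost (Theorem 3).

Section 2 discusses earlier work and Section 3 states the model. Sections 4 and 5 present the algorithms without and with predictions. Sections 6 and 7 cover limitations and conclusions. The longer proofs follow the references.

## 2 Related Work

***Stationary AoI.*** AoI was introduced in [4]. Saurav and Vaze [5] minimize AoI plus transmission cost when updates arrive according to a known distribution. We make no distributional assumption.

***Non-stationary AoI.*** The closest works are [1] and [2]. Both study exactly our model, through a primal-dual formulation of TCP acknowledgment. For classical TCP acknowledgment, the optimal ratios are 2 for deterministic algorithms [6] and $e/(e-1)$ for randomized ones [7], [8]. Hsu and Tseng [3] also let the adversary control the age increments and update costs, and their asymptotic ratio is $e/(e-1)$ when the cost is fixed. Like [3], our randomized analysis divides time at the transmissions of the offline optimum.

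***Learning-augmented Online Algorithms.*** Consistency and robustness originate in [9], [10]. The algorithm of [1] adapts the primal-dual method of [11], and [3] also treats ML advice. Our algorithm draws on two older ideas. One is to buy as early as the performance constraints allow, as in optimal ski-rental strategies [12]. The other is to pursue a target ratio against the optimum of the input seen so far [13].

## 3 System Model and Problem Formulation

***System Model.*** We use the model of [1]. In slot $t=1,\dots,T$, the device observes the channel state $s(t)\in\{0,1\}$. If the slot is ON ($s(t)=1$), it may transmit at cost $c>1$. Let $d(t)\in\{0,1\}$ be its decision. Attempts in OFF slots only add cost, so we exclude them. The AoI starts at $a(0)=0$. It satisfies $a(t)=0$ if $d(t)=1$ and $a(t)=a(t-1)+1$ otherwise.

***Problem Formulation.*** The cost of an algorithm $\pi$ on a channel pattern $\mathbf s$ is
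$$C(\mathbf s,\pi)=\sum_{t=1}^T\bigl(c\,d(t)+a(t)\bigr),$$
and $OPT(\mathbf s)$ is the offline minimum. An online algorithm knows $c$, but neither $T$ nor the future states. It is *$R$-competitive* if $C(\mathbf s,\pi)\le R\cdot OPT(\mathbf s)$ for all $\mathbf s$. For a randomized algorithm we use the expected cost, with $\mathbf s$ fixed in advance, as in [2].

***Notation.*** Put
$$\Delta(j)=\frac{j(j+1)}2,\qquad K_j=\Delta(j-1)+c,\qquad \sigma=\sqrt{2c}.$$
Starting from age zero, $j$ idle slots cost $\Delta(j)$, while $j-1$ idle slots followed by a transmission cost $K_j$. We have
$$\Delta(j+b)=\Delta(j)+\Delta(b)+jb,\qquad K_{j+b}=K_j+\Delta(b)+(j-1)b. \tag{1}$$
The AM–GM inequality gives, for all $\eta>0$,
$$\Delta(j+b)\le(1+1/\eta)\Delta(j)+(1+\eta)\Delta(b), \tag{2}$$
$$K_j\ge(\sigma-\tfrac12)\,j. \tag{3}$$

## 4 Robust Online Algorithms

### 4.1 Problem Reformulation

Cut the horizon after each transmission of a deterministic algorithm, and call the pieces *phases*. Part (i) of the next lemma allows us to analyze each phase as a separate input.

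**Lemma 1.**

(i) *Split an input into consecutive pieces and evaluate each piece from age zero. For any fixed schedule, the costs of the pieces sum to at most its total cost. Hence the optima of the pieces sum to at most $OPT(\mathbf s)$.*

(ii) *If $j^2\le4c$, every schedule on $j+b$ slots whose last transmission is in slot $j$ costs at least $K_j+\Delta(b)$.*

*Proof.* (i) Resetting the age for free cannot increase any later age.

(ii) Delete the transmissions before slot $j$ one at a time. Suppose that the neighboring transmissions, counting time 0 as one, are at distances $g$ and $g'$. The deletion saves $c$ and adds staleness $gg'\le j^2/4\le c$. ∎

### 4.2 Deterministic Algorithm Design and Analysis

Suppose that slot $j$ is the first ON slot. Transmitting is wasteful if the horizon ends immediately, and skipping is wasteful if an outage follows. We measure these two risks by
$$E_j=\frac{K_j}{\Delta(j)}=1+\frac{c-j}{\Delta(j)},\qquad G_j=\max_{b\ge0}\frac{\max\{\Delta(j+b),\,K_{j+b}\}}{K_j+\Delta(b)},$$
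and define
$$R^*(c)=\max_{j\ge1}\ \min\{E_j,G_j\}.$$
Here $j$ and $b$ are integers. The maximum in $G_j$ exists because the fraction tends to 1 from above as $b\to\infty$. The maximum over $j$ exists, and exceeds 1, because $E_1,G_1>1$ while $E_j\le1$ for $j\ge c$.

> **Algorithm 1: Optimal Threshold Algorithm (OTA).** Let $\theta=\min\{j:E_j\le R^*(c)\}$. In an ON slot $t$, transmit if and only if $a(t-1)+1\ge\theta$.

**Theorem 1.** *For every $c>1$, OTA is $R^*(c)$-competitive, and no deterministic online algorithm has a smaller CR. If $\rho$ is the real root of $\rho^3=\rho+1$, then*
$$R^*(c)\le\rho^2<1.7549\qquad\text{and}\qquad\lim_{c\to\infty}R^*(c)=\rho^2.$$

The proof is in Section 8. The upper bound treats one phase at a time. The lower bound forces any algorithm with a smaller ratio to decline every opportunity in an infinite sequence.

*Remark 1.* For $c=15$, a value used in the simulations of [1], we get $\theta=6$ and $R^*(15)=81/53\approx1.528$. The algorithm of [1] uses as its threshold the least $j$ with $\Delta(j)\ge c$. For that threshold $E_j\to2$ as $c\to\infty$, so a sharper analysis of their algorithm could not give Theorem 1.

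### 4.3 Randomized Algorithm Design and Analysis

The expected cost of an outage depends only on its length and on the mean age at its start. Our randomized algorithm caps this mean. It does so by transmitting on the runs with the largest age, where a transmission helps most. The distribution of the age is determined by the past channel states, so the device can maintain it online.

> **Algorithm 2: Mean-Age Capping Algorithm (MACA).** If $c\le5/2$, run OTA. Otherwise, define $A>1$ by $c=\frac32A^2+A$. In an ON slot $t$, let $Y=a(t-1)+1$.
>
> 1. If $\mathbb E[Y]\le A$, stay idle.
> 2. Otherwise, transmit if $Y>k$, and transmit with probability $p$ if $Y=k$. Choose the integer $k$ and $p\in[0,1]$ so that $\mathbb E[a(t)]=A$.

Such $k$ and $p$ exist, because resetting probability mass from the top lowers the mean continuously from $\mathbb E[Y]$ to 0.

**Theorem 2.** *MACA is $1.45$-competitive for every $c>1$. For all sufficiently large $c$, no randomized online algorithm is $1.429$-competitive.*

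Appendix A proves the upper bound by comparing costs between consecutive offline transmissions. Appendix B proves the lower bound by combining the constraints imposed by different horizons on one channel pattern.

*Remark 2.* Remark 10 in the arXiv version of [2] states that $e/(e-1)$ is asymptotically optimal for this model, on the ground that TCP acknowledgment is a special case. The lower bound for TCP acknowledgment uses adversarial packet arrivals, whereas linear AoI corresponds to exactly one arrival per slot. Theorem 2 shows that the statement fails for linear AoI. There is no conflict with [3], whose adversary chooses the age increments.

## 5 Learning-augmented Online Algorithm

### 5.1 Machine Learning Predictions

As in [1], a prediction $\mathcal P$ is a set of suggested transmission slots, given in advance or slot by slot. Suggestions in OFF slots or beyond the horizon are ignored. Let $C(\mathbf s,\mathcal P)$ be the cost of following $\mathcal P$. An algorithm is *$\gamma$-consistent and $\beta$-robust*, where $\gamma,\beta\ge1$, if for all $\mathbf s$ and $\mathcal P$ its cost is at most
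$$\min\{\beta\cdot OPT(\mathbf s),\ \gamma\cdot C(\mathbf s,\mathcal P)\}. \tag{4}$$

### 5.2 Learning-augmented Online Algorithm Design

Number the slots of the current phase from 1. On its first $t$ slots, starting from age zero, let $V_t$ be the offline optimum and $Q_t$ the cost of following $\mathcal P$. Both can be computed online. In particular, $V_0=0$ and
$$V_t=\min\Bigl\{\Delta(t),\ \min_{u\le t,\ u\text{ ON}}\bigl(V_{u-1}+c+\Delta(t-u)\bigr)\Bigr\}.$$

> **Algorithm 3: Learning-augmented Budget Algorithm, LABA$(\gamma,\beta)$.** In slot $t$ of the current phase, compute $B_t=\min\{\beta V_t,\gamma Q_t\}$. If the slot is ON and $K_t\le B_t$, transmit and start a new phase.

### 5.3 Learning-augmented Online Algorithm Analysis

**Theorem 3.**

(i) *Fix any $c>1$. If some deterministic online algorithm is $\gamma$-consistent and $\beta$-robust, then so is LABA$(\gamma,\beta)$.*

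(ii) *For every $c>1$ and $\lambda\in(0,1/4]$, LABA$(1+\lambda,1/\lambda)$ is $(1+\lambda)$-consistent and $1/\lambda$-robust.*

(iii) *If $\lambda\in(0,1)$ and $1\le\beta<1/\lambda$, then for all sufficiently large $c$ no deterministic online algorithm is $(1+\lambda)$-consistent and $\beta$-robust.*

Call an input $(\mathbf s,\mathcal P)$ *silent* if LABA never transmits on it. Parts (i) and (ii) follow from the next two lemmas. Part (iii) is proved in Appendix D.

**Lemma 2.** *The following are equivalent:*

(a) *some deterministic online algorithm satisfies (4);*

(b) *$\Delta(n)\le B_n$ for every $n$ and every silent input of length $n$;*

(c) *LABA$(\gamma,\beta)$ satisfies (4).*

*Proof.* Assume (a), and run that algorithm on a silent input of length $n$. If its first transmission were in slot $t\le n$, it would pay $K_t>B_t$ when the horizon is $t$. So it never transmits, and (4) gives (b).

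Assume (b). Each phase of LABA that ends with a transmission costs at most its budget, by construction. An unfinished last phase is a silent input, so it too costs at most its budget. By Lemma 1(i), the budgets sum to at most (4). This proves (c), which implies (a). ∎

**Lemma 3.** *If $\lambda\in(0,1/4]$, $\gamma=1+\lambda$ and $\beta=1/\lambda$, then condition (b) holds for every $c>1$.*

Appendix C proves Lemma 3. The idea is that LABA rejects a suggested transmission only at a very small age, and rejects other ON slots only early in a phase.

*Remark 3.* Theorem 2 of [1] has robustness $3(c+1)/(c\lambda)$. Written in the form (4), its consistency factor is $1+\lambda$ when $\lambda\le1/c$ and at least $2+\lambda$ otherwise. It therefore certifies consistency below 2 only with a robustness bound of at least $3(c+1)$. Theorem 3 gives, for example, consistency $1.25$ with robustness 4 for every $c$.

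## 6 Limitations

***System Model.*** Our constants depend on linear staleness and a fixed transmission cost. The lower bounds use the definition of CR in [1], [2], which has an unknown horizon and no additive constant.

***Algorithm Design.*** The optimal randomized ratio remains open: its supremum over $c$ lies in $[1.429,1.45]$. LABA is optimal among deterministic algorithms along the whole tradeoff curve, but we evaluate that curve, in the worst case over $c$, only for $\lambda\le1/4$. We do not treat randomized algorithms with predictions.

## 7 Conclusion

We obtained optimal deterministic algorithms for minimizing AoI and transmission costs, both with and without predictions. We also showed that capping the mean age beats $e/(e-1)$ and comes within $0.021$ of the best randomized ratio that can hold for all transmission costs.

## References

[1] Z. Liu, K. Zhang, B. Li, Y. Sun, Y. T. Hou, and B. Ji, "Learning-augmented online minimization of age of information and transmission costs," arXiv:2403.02573.

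[2] Y.-H. Tseng and Y.-P. Hsu, "Online energy-efficient scheduling for timely information downloads in mobile networks," *IEEE ISIT*, 2019; arXiv:1901.03137.

[3] Y.-P. Hsu and Y.-H. Tseng, "Timely information updating for mobile devices without and with ML advice," arXiv:2512.17381.

[4] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" *IEEE INFOCOM*, 2012.

[5] K. Saurav and R. Vaze, "Minimizing the sum of age of information and transmission cost under stochastic arrival model," *IEEE INFOCOM*, 2021.

[6] D. R. Dooly, S. A. Goldman, and S. D. Scott, "On-line analysis of the TCP acknowledgment delay problem," *J. ACM*, 2001.

[7] A. R. Karlin, C. Kenyon, and D. Randall, "Dynamic TCP acknowledgement and other stories about $e/(e-1)$," *ACM STOC*, 2001.

[8] S. S. Seiden, "A guessing game and randomized online algorithms," *ACM STOC*, 2000.

[9] T. Lykouris and S. Vassilvitskii, "Competitive caching with machine learned advice," *J. ACM*, 2021.

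[10] M. Purohit, Z. Svitkina, and R. Kumar, "Improving online algorithms via ML predictions," *NeurIPS*, 2018.

[11] É. Bamas, A. Maggiori, and O. Svensson, "The primal-dual method for learning augmented algorithms," *NeurIPS*, 2020.

[12] A. Wei and F. Zhang, "Optimal robustness-consistency trade-offs for learning-augmented online algorithms," *NeurIPS*, 2020.

[13] Q. Lin, H. Yi, J. Pang, M. Chen, A. Wierman, M. Honig, and Y. Xiao, "Competitive online optimization under inventory constraints," arXiv:1901.09161.

## 8 Proof of Theorem 1

Write $R^*=R^*(c)$. We prove the upper bound, then the lower bound, and then evaluate $R^*$.

***Upper bound.*** The condition $E_j\le R^*$ reads $c-j\le(R^*-1)\Delta(j)$, so it holds exactly when $j\ge\theta$. For $j<\theta$, the definition of $R^*$ then gives $G_j\le R^*<E_j$.

Every $j<\theta$ satisfies $j^2\le4c$. Otherwise $E_j<3/2$, while $b=j$ gives $G_j\ge(2j^2+j)/(j^2+c)>8/5$, contradicting $G_j<E_j$.

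Consider a phase of length $n$. Either it ends with a transmission, $n\ge\theta$, and OTA pays $K_n$, or it is unfinished and OTA pays $\Delta(n)$. Every ON slot that OTA skips has index less than $\theta$. Compare OTA with any schedule for this phase.

- If the schedule never transmits, the ratio is $E_n\le R^*$ or 1.
- If its last transmission is in a slot $j$ that OTA skips, it pays at least $K_j+\Delta(n-j)$ by Lemma 1(ii). The ratio is at most $G_j\le R^*$.
- If both transmit in slot $n$, apply the preceding cases to the first $n-1$ slots and add $c$ to both costs.

Summing over the phases and applying Lemma 1(i) proves the upper bound.

***Lower bound.*** Suppose that a deterministic algorithm $\pi$ is $R$-competitive, with $1\le R<R^*$. Choose $j$ with $E_j,G_j>R$, and let $j$ be the first ON slot. Since the horizon may end there and $E_j>R$, the algorithm skips it.

If $b$ OFF slots follow, competitiveness requires $\Delta(j+b)\le R(K_j+\Delta(b))$. This holds for every $b\ge0$. As $G_j>R$, some $b$ must instead satisfy $K_{j+b}>R(K_j+\Delta(b))$. By (1), this means that $b\ge1$ and
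$$(j-1)b>(R-1)\bigl(K_j+\Delta(b)\bigr). \tag{5}$$
The quotient $(K_j+\Delta(b))/b=K_j/b+(b+1)/2$ is minimized by the least $b$ with $\Delta(b)\ge K_j$. So we may take this $b$ in (5), and then $\Delta(b)\ge c$.

Now let the ON slots be $t_i=j+ib$ for $i\ge0$. For the horizon $t_i$ with $i\ge1$, transmitting at $t_0,\dots,t_{i-1}$ costs
$$U_i=K_j+(i-1)K_b+\Delta(b).$$
We have $K_{t_1}>RU_1$. For $i\ge1$, (1) and (5) give
$$K_{t_{i+1}}-K_{t_i}\ge\bigl(\Delta(b)+b^2\bigr)+(j-1)b\ge K_b+(R-1)K_b=R(U_{i+1}-U_i).$$
Thus $K_{t_i}>RU_i$ for all $i\ge1$, and $\pi$ cannot make its first transmission at any $t_i$. Its cost $\Delta(t_i)$ is then quadratic in $i$, while $U_i$ is linear. This is a contradiction.

***The value of $R^*$.*** Suppose that $E_j>\rho^2$. Then $K_j>\Delta(j)$ and $K_j>\rho^2j^2/2$. By (1), both $\Delta(j+b)$ and $K_{j+b}$ are at most $K_j+\Delta(b)+jb$. Moreover,
$$jb\le\frac1\rho\Bigl(\frac{\rho^2j^2}2+\frac{b^2}2\Bigr)\le\frac{K_j+\Delta(b)}\rho .$$
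Hence $G_j\le1+1/\rho=\rho^2$, which proves $R^*\le\rho^2$.

Finally, take $j=\lfloor\rho^{1/2}\sigma\rfloor$ and $b=\lfloor\rho^{3/2}\sigma\rfloor$, and let $c\to\infty$. After division by $c$, the quantities $\Delta(j)$, $K_j$, $\Delta(b)$ and $(j-1)b$ tend to $\rho$, $\rho^3$, $\rho^3$ and $2\rho^2$, respectively. So $E_j\to\rho^2$ and $\liminf G_j\ge1+1/\rho=\rho^2$. ∎

## Appendix A: Proof of the Upper Bound in Theorem 2

Let $r=9/20$ and $R=1+r$.

Suppose first that $c\le5/2$. Then $E_j\le7/6$ for $j\ge2$, and $E_1=c$. If $c>R$, then $G_1\le R$. Indeed, $K_{1+b}=c+\Delta(b)$, and
$$\Delta(1+b)-c-\Delta(b)=b+1-c\le b-r\le r\bigl(R+\Delta(b)\bigr)\le r\bigl(c+\Delta(b)\bigr),$$
where the middle inequality is $0.225b^2-0.775b+1.1025\ge0$. So $R^*(c)\le R$ for all $c\le 5/2$, and Theorem 1 applies.

From now on $c=\frac32A^2+A$ with $A>1$. Put $\mu=5A/2$.

***Blocks.*** By induction, $\mathbb E[a(t)]=\min\{t,A\}$ in every ON slot $t$. Let $q(t)$ be the probability of transmitting there. The conditional probability of transmitting is nondecreasing in $Y$, so $\mathbb E[Y d(t)]\ge q(t)\,\mathbb E[Y]$. When $q(t)>0$, the left side equals $\mathbb E[Y]-A$. If the previous ON slot (or time 0) is $h$ slots earlier, then $\mathbb E[Y]\le A+h$, and therefore
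$$q(t)\le\frac h{A+h}. \tag{6}$$

A *block* consists of $h\ge1$ consecutive slots that directly follow an ON slot, the first $h-1$ of them being OFF. Its expected cost is at most $h\varphi(h)$ if its last slot is ON, and at most $h\psi(h)$ otherwise, where
$$\varphi(h)=A+\frac{h-1}2+\frac c{A+h},\qquad \psi(h)=A+\frac{h+1}2 .$$

**Lemma 4.** *For real $h\in[1,2A]$ and integers $g\ge1$:*

(i) *$\varphi(h)\le\mu$ and $\psi(h)\le\mu$;*

(ii) *$g\mu\le RK_g$;*

(iii) *$g\varphi(g)\le RK_g$.*

*Proof.* (i) The function $\varphi$ is convex, with $\varphi(1)=A+c/(A+1)\le\mu$ and $\varphi(2A)=\mu-1/6$. Also, $\psi(h)\le2A+1/2\le\mu$.

(ii) Since $A>1$, we have $\sigma^2=3A^2+2A\ge(\sqrt3A+1/2)^2$. Now use (3) and $R\sqrt3>5/2$.

(iii) By (i) and (ii), we may assume that $z=g/A>2$. Expanding gives
$$40z(1+z)\bigl(RK_g/g-\varphi(g)\bigr)=A\,f(z)+58+9z-9z^2,$$
where
$$f(z)=9z^3-31z^2-13z+87=(z-\tfrac52)^2(9z+14)+\tfrac{3z-2}4>0 .$$
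The expression is therefore at least its value at $A=1$. That value is $(z-3)^2(9z+14)+19-z$, which is positive. ∎

The next two lemmas bound the cost after an ON slot and the cost from time 0.

**Lemma 5.** *Let $u$ be ON, and let $F$ be the expected cost in slots $u+1,\dots,u+g$, where $g\ge0$. Then $F\le RK_{g+1}-\mu$. If $g\ge1$ and $u+g$ is ON, then also $F\le RK_g$.*

*Proof.* The case $g=0$ follows from Lemma 4(ii). For $g\ge1$, cut the interval after each ON slot to obtain blocks. For $1\le h\le g$, convexity gives $\varphi(h)\le\max\{\mu,\varphi(g)\}$, and clearly $\psi(h)\le\psi(g)$.

If $u+g$ is ON, then $F\le g\max\{\mu,\varphi(g)\}\le RK_g$ by Lemma 4.

In general, $F\le g\max\{\mu,\varphi(g),\psi(g)\}$. For the first term, $g\mu+\mu\le RK_{g+1}$ by Lemma 4(ii). The other two terms matter only when $g>2A$. In that case
$$g\varphi(g)+\mu\le RK_g+Rg=RK_{g+1},$$
and, since $A>1$,
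$$g\psi(g)+\mu-R\Delta(g)=gA-r\Delta(g)+\mu\le\tfrac{10}9A^2+\tfrac52A\le2.175A^2+1.45A=Rc .$$
As $K_{g+1}=\Delta(g)+c$, this completes the proof. ∎

**Lemma 6.** *Let $I(t)$ be the expected cost in slots $1,\dots,t$. Then $I(t)\le R\Delta(t)$ for all $t$, and $I(v)\le R\Delta(v-1)+\mu$ for every ON slot $v$.*

*Proof.* An OFF slot $t$ costs at most $t$. It thus suffices to prove, by induction over the ON slots $v$, that
$$I(v)\le R\Delta(v-1)+\min\{Rv,\mu\}. \tag{7}$$
Write $J(v)=I(v)-\Delta(v)$. Let $u$ be the previous ON slot, or 0 if there is none, and let $h=v-u$.

*Case 1: $v\le A$.* No transmission has occurred, so $I(v)=\Delta(v-1)+v$ and (7) holds.

*Case 2: $A<v\le eA$.* Let $t_1<\dots<t_n=v$ be the ON slots in $(A,v]$. Put $t_0=A$ and $h_i=t_i-t_{i-1}$. In slot $t_i$, MACA must lower the mean age by $h_i$. The largest possible value of $Y$ is $t_i$, taken exactly on the runs that have not yet transmitted. Since
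$$\sum_i h_i/t_i\le\ln(v/A)\le1,$$
induction on $i$ shows that these runs always have enough probability. Hence $q(t_i)=h_i/t_i$, and no run transmits twice by slot $v$.

A single transmission in slot $t$ changes the cost of the first $v$ slots by $c-t(v+1-t)$. The function $c/t+t$ is convex on $[A,v]$, and $c/A+A-1=\mu$. Therefore
$$J(v)=\sum_i h_i\Bigl(\frac c{t_i}+t_i-v-1\Bigr)\le(v-A)\max\Bigl\{\mu-v,\ \frac cv-1\Bigr\}. \tag{8}$$

Put $z=v/A\in(1,e]$. Since
$$R\Delta(v-1)+\mu-\Delta(v)=\frac{rv^2}2-\frac{A(49z-100)}{40},$$
inequality (7) follows once we show
$$\frac{rv^2}2-J(v)\ge\frac A{40}\max\{0,\ 49z-100\}. \tag{9}$$
For the first term of the maximum in (8),
$$\frac{rv^2}2-(v-A)(\mu-v)=\frac{A^2(7z-10)^2}{40}.$$
This suffices because $A>1$ and $(7z-10)^2-(49z-100)=49z^2-189z+200>0$. For the second term,
$$\frac{rv^2}2-(v-A)\Bigl(\frac cv-1\Bigr)=A^2\,\frac{9z^3-60(z-1)}{40z}+A\,\frac{(z-1)^2}z .$$
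The first summand is nonnegative because $z^3\ge\frac{27}4(z-1)$. The inequality $(z-1)^2/z\ge(49z-100)/40$ is equivalent to $1/2+1/z\ge9z/40$, which holds for $z\le3$. This proves (9).

*Case 3: $v>eA$ and $u\le7A/4$.* We claim that
$$J(v)+v-A\le c. \tag{10}$$
If $u\le A$, the left side equals $c\,q(v)$, and the claim holds. Otherwise let $\delta=u-A\in(0,3A/4]$. Applying (8) at $u$ gives $J(u)\le\delta(c/A-1)$. The mean age is $t-\delta$ for $u<t<v$ and is $A$ at $v$. So $J(v)-J(u)=c\,q(v)-\delta h-h$, and (6) gives
$$J(v)+v-A\le\delta\Bigl(\frac cA-h\Bigr)+\frac{ch}{A+h}.$$
Since $c/A^2\in[1,3]$,
$$\Bigl(\frac cA-h\Bigr)(A+h)\le\frac14\Bigl(\frac cA+A\Bigr)^2\le\frac{4c}3 .$$
Thus $\delta(c/A-h)\le cA/(A+h)$, which proves (10).

By (10), $I(v)\le\Delta(v-1)+c+A$. As $v>2.7A$ and $A>1$,
$$r\Delta(v-1)\ge1.64A^2-0.61A\ge1.5A^2-0.5A=c+A-\mu .$$
Together with $Rv>\mu$, this gives (7).

*Case 4: $v>eA$ and $u>7A/4$.* Here $Ru>\mu$, and $A+c/(A+h)\le\varphi(1)\le\mu$. Hence
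$$I(v)-I(u)\le h\varphi(h)\le Rh\Bigl(u+\frac{h-1}2\Bigr)=R\bigl(\Delta(v-1)-\Delta(u-1)\bigr).$$
Now (7) follows from the induction hypothesis at $u$. ∎

***Completing the proof.*** If the offline optimum never transmits, Lemma 6 gives the result. Otherwise, let it transmit at $u_1<\dots<u_m$. Then
$$OPT(\mathbf s)=\Delta(u_1-1)+\sum_{i=1}^{m-1}K_{u_{i+1}-u_i}+K_{T-u_m+1}.$$
By Lemmas 5 and 6, the expected cost of MACA is at most

- $R\Delta(u_1-1)+\mu$ on $[1,u_1]$,
- $RK_{u_{i+1}-u_i}$ on each $(u_i,u_{i+1}]$, and
- $RK_{T-u_m+1}-\mu$ on $(u_m,T]$.

These bounds sum to $R\cdot OPT(\mathbf s)$. ∎

## Appendix B: Proof of the Lower Bound in Theorem 2

Suppose that $(1+r)$-competitive randomized algorithms exist for arbitrarily large $c$. We show that $r>0.429$.

Put $x=0.85$, $y=1.55$ and $b=5/3$. Let $b_1=x$, $b_2=y$, and $b_n=b$ for $n\ge3$. The ON slots are $t_n=\sum_{i\le n}\lfloor b_i\sigma\rfloor$ for $n\ge1$. By a diagonal argument, pass to a sequence $c\to\infty$ along which, for every $n$, the probability of skipping $t_n$ converges to some $w_n\in[0,1]$.

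The probability of skipping both $t_1$ and $t_2$ is at least the sum of the two skipping probabilities minus 1. Hence $\liminf\mathbb E[a(t_n)]/\sigma\ge\alpha_n$, where
$$\alpha_0=0,\quad\alpha_1=xw_1,\quad\alpha_2=yw_2+x(w_1+w_2-1),\quad\alpha_n=bw_n\ \ (n\ge3).$$

Fix $n$, take the horizon $t_n$, and divide all costs by $c=\sigma^2/2$. In the limit, the algorithm pays at least
$$\sum_{i\le n}\bigl(b_i^2+2b_i\alpha_{i-1}+1-w_i\bigr),$$
whereas transmitting at $t_1,\dots,t_{n-1}$ costs $n-1+\sum_{i\le n}b_i^2$. Competitiveness therefore implies that every partial sum of the sequence
$$D_1=rx^2-1+w_1,\qquad D_n=r(1+b_n^2)+w_n-2b_n\alpha_{n-1}\quad(n\ge2)$$
is nonnegative. Define the weights
$$\omega_1=x+2xy(x+y)=7.174,\qquad\omega_2=x+y=2.4,\qquad\omega_n=\frac{(2b^2)^{3-n}}{2b}\quad(n\ge3).$$
They are positive, decreasing and summable, and the $D_n$ are bounded. Summation by parts gives $\sum_n\omega_nD_n\ge0$.

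In this sum, the coefficients of $w_1$, $w_2$ and $w_n$ ($n\ge3$) are
$$\omega_1-2xy\omega_2-2bx\omega_3,\qquad\omega_2-2b(x+y)\omega_3,\qquad\omega_n-2b^2\omega_{n+1},$$
and all of them vanish. What remains is
$$r\Bigl(\omega_1x^2+\omega_2(1+y^2)+\frac{b(1+b^2)}{2b^2-1}\Bigr)\ge\omega_1-x=6.324 .$$
The bracket equals $5.183215+8.166+170/123<14.732$. Hence $r>0.4292$. ∎

## Appendix C: Proof of Lemma 3

Let $\kappa=\lambda/(1-\lambda)\le1/3$. Call a slot $u$ *early* if
$$\kappa(u+1)\le\tfrac74\bigl(\sigma-\tfrac12\bigr).$$

**Lemma 7.** *Suppose that a schedule on $t$ slots has cost $U$ and makes its last transmission in an early slot $u$. Then $\Delta(t)+c\le U/\lambda$.*

*Proof.* Write $U=W+\Delta(t-u)$, where $W$ is the cost through slot $u$. Inequality (2) with $\eta=1/\kappa$ gives $\lambda\Delta(t)\le\kappa\Delta(u)+\Delta(t-u)$. It remains to show that $\kappa\Delta(u)+\lambda c\le W$.

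If $u$ is the only transmission, then $W=K_u\ge c$ and $\Delta(u)\le2\Delta(u-1)+1\le2W$. The left side is then at most $2W/3+W/4<W$.

Otherwise $W\ge2c$, so $\lambda c\le W/8$. Applying (3) to each interval that ends in a transmission gives $W\ge(\sigma-1/2)u$. Since $u$ is early, $\kappa\Delta(u)\le7W/8$. ∎

Fix a silent input. We prove three statements by induction on $t$:

1. If $t$ is ON and $t\in\mathcal P$, then $\Delta(t)<\lambda K_t$.
2. If $t$ is ON, then $t$ is early.
3. $\Delta(t)\le B_t$.

Statement 3 is the claim of Lemma 3, and it holds for $t=0$. We also note a consequence of Statement 1. If $\Delta(j)<\lambda K_j$, then $\Delta(j)<\kappa c$, so $j<\sigma/\sqrt3$. In particular, Lemma 1(ii) applies to $j$.

***Statement 1.*** Let $t$ be ON. Since the input is silent, $K_t>\beta V_t$ or $K_t>\gamma Q_t$.

Suppose that $K_t>\beta V_t$. An optimal schedule on $t$ slots cannot transmit in slot $t$, since then $\beta V_t=\beta V_{t-1}+\beta c\ge K_t$ by Statement 3 at $t-1$. Its last transmission cannot be in an earlier slot either, by Statement 2 for that slot and Lemma 7. So $V_t=\Delta(t)$, and $\Delta(t)<\lambda K_t$.

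If instead $K_t>\gamma Q_t$, then $t\notin\mathcal P$, since otherwise $\gamma Q_t=\gamma Q_{t-1}+\gamma c\ge K_t$. This proves Statement 1.

***Statement 2.*** Suppose first that $K_t>\gamma\Delta(t)$. Then $\lambda\Delta(t)<c$, so $t<\sigma/\sqrt\lambda$. Using $\sigma>\sqrt2$, we get
$$\kappa(t+1)<\frac{\sqrt\lambda}{1-\lambda}\,\sigma+\frac13\le\frac{2\sigma+1}3\le\frac74\Bigl(\sigma-\frac12\Bigr).$$

Suppose now that $K_t\le\gamma\Delta(t)$. As $\beta\ge\gamma$, the argument for Statement 1 excludes $K_t>\beta V_t$. So $K_t>\gamma Q_t$ and $t\notin\mathcal P$. Since $Q_t<\Delta(t)$, the prediction has a last transmission $j<t$. Put $b=t-j$.

By Statement 1 at $j$ and Lemma 1(ii), $Q_t\ge K_j+\Delta(b)$. Then (1) gives $(j-1)b>\lambda\Delta(b)$, that is, $b+1<2(j-1)/\lambda$. Since $\kappa(1+2/\lambda)=(2+\lambda)/(1-\lambda)\le3$,
$$\kappa(t+1)<\kappa\Bigl(1+\frac2\lambda\Bigr)(j-1)+\kappa<\sqrt3\,\sigma-\frac83<\frac74\Bigl(\sigma-\frac12\Bigr).$$

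***Statement 3.*** If an optimal schedule never transmits, then $V_t=\Delta(t)$. Otherwise, Statement 2 and Lemma 7 give $\Delta(t)\le\beta V_t$.

If the prediction has not transmitted, then $Q_t=\Delta(t)$. Otherwise, let $j\le t$ be its last transmission. By (2), Statement 1 and Lemma 1(ii),
$$\Delta(t)\le\Bigl(1+\frac1\lambda\Bigr)\Delta(j)+(1+\lambda)\Delta(t-j)\le(1+\lambda)\bigl(K_j+\Delta(t-j)\bigr)\le\gamma Q_t .$$
Thus $\Delta(t)\le B_t$, which completes the induction. ∎

## Appendix D: Proof of Theorem 3(iii)

Choose $x>0$ with $\lambda<x^2/(1+x^2)<1/\beta$, and put $y=(1+x^2)/x$. Let $j=\lfloor x\sigma\rfloor$ be the only ON slot, and let $\mathcal P=\{j\}$.

If the algorithm transmits in slot $j$, end the horizon there. Its ratio to the optimum is at least $K_j/\Delta(j)$, which tends to $1+1/x^2>\beta$ as $c\to\infty$.

Otherwise, append $b=\lfloor y\sigma\rfloor$ OFF slots. Its ratio to the cost of the prediction is
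$$\frac{\Delta(j+b)}{K_j+\Delta(b)}\ \longrightarrow\ \frac{(x+y)^2}{1+x^2+y^2}=1+\frac{x^2}{1+x^2}>1+\lambda .$$
For all sufficiently large $c$, one of the two guarantees therefore fails. ∎
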